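# A Short Proof of Jordan's Convergence Theorems for a Stationary Linear Game

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives one short proof of the two main convergence theorems of Jordan (1990). They concern learning in a linear game with best response matrix $B$ and i.i.d. shocks of zero mean and finite variance. Jordan's centralized process converges almost surely to the rational expectations equilibrium if $B-I$ is nonsingular. His decentralized process does so if the leading principal minors of $B-I$ and the initial adjustment coefficients are nonzero. The last condition is tacit in the original proof and cannot be dropped. The new proof rests on a telescoping sum and a matrix identity, and uses neither eigenvalues nor the Fisher–Fuller theorem. Under the same hypotheses, with a tighter convergence test, it also gives the almost sure rate $O((\log\log t/t)^{1/2})$.

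## 1. Introduction

Agents who learn from past data change the data by learning, and this feedback can drive them away from a rational expectations equilibrium. Convergence results based on the method of Ljung (1977), such as those of Marcet and Sargent (1989), therefore impose a stability condition on the environment. Jordan (1990, 1992) showed that in a linear game no such condition is needed. His agents test whether learning is converging, and draw new adjustment coefficients at random whenever the test fails. He proves almost sure convergence for a central forecaster (his Theorem 3.2) and for players who adjust their own strategies (his Theorem 4.1). All references below are to the 1990 text.

The work in his proofs lies in two places.

*Decay:* Suitable coefficients must be shown to reduce the error fast enough to pass every later test. Jordan's Lemma 3.1 does this by an induction on squared Euclidean norms. Its second-order terms are controlled through conditions on the starting date and on the constant in the bound.

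*Diagonal stabilization:* Separate players can only apply a diagonal matrix of coefficients. To obtain a suitable one, Jordan quotes the theorem of Fisher and Fuller (1958), diagonalizes the stabilized matrix, and changes coordinates.

The purpose of this paper is to shorten both steps. For decay, we follow the cumulative error instead of the average error. In a suitable norm it grows in each period by at most the noise term, so the estimate is a telescoping sum. For stabilization, we write down the diagonal matrix and the norm together, and verify them with one identity. A single argument then covers both theorems. It draws on Gaussian elimination, Kolmogorov's maximal inequality, and the Borel–Cantelli lemmas.

I know of no earlier proof of these theorems other than Jordan's, and I keep his plan: an open set of good coefficients is eventually drawn, after which the test stops failing. The final identification of the limit is also his. Weighting a recursion by a power of $t$ is a standard device in stochastic approximation, associated with Chung (1954). Lemma 3.1 below is in effect a bound on a logarithmic norm (see Söderlind (2006)).

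The statement of Lemma 4.2 is known. It is equivalent to the discrete-time form of the Fisher–Fuller theorem in Corfmat and Morse (1973). Ballantine (1970) and Fisher (1972) simplified the proof of that theorem; the familiar argument is an induction on dimension using continuity of eigenvalues, after which a norm must still be constructed. Geometrically decreasing coefficients appear, for example, in Locatelli and Schiavoni (2012), and Sun (2023) surveys this literature. The proof given here applies the textbook rescaling of a triangular matrix (Horn and Johnson (2013), Lemma 5.6.10) to both factors of an LU factorization at once.

Section 2 sets out the game. Sections 3 and 4 state the two theorems, which keep Jordan's numbers; the lemmas are different from his. Section 5 obtains a faster rate from a tighter test, and Section 6 mentions some remaining questions. Jordan's separate results on a nonrevealing variant of the decentralized process are not treated. The proofs are in the appendix.

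## 2. Equilibrium

Each of $N\ge2$ players chooses a real number. Player $i$ observes a private shock $\varepsilon^i$, chooses $s^i$, and receives

$$-\Big(s^i-a^i-\sum_j b^i_js^j-\varepsilon^i\Big)^2,$$

where $b^i_i=0$. Let $a$ be the vector with entries $a^i$, let $B$ be the matrix with rows $b^i=(b^i_j)_j$, and put $M=B-I$. When $M$ is nonsingular, the rational expectations equilibrium is $s=\sigma^*+\varepsilon$, where $\sigma^*=-M^{-1}a$. Thus

$$a+Bz-z=M(z-\sigma^*)\qquad\text{for all }z\in R^N. \tag{2.1}$$

The game is played at dates $t=1,2,\dots$. The shock vectors $\varepsilon_t$ are i.i.d., and their coordinates have zero mean and finite variance. We write $s_t$ for the strategies played and put $\sigma_t=s_t-\varepsilon_t$. A bar denotes a time average, as in $\bar s_t=t^{-1}\sum_{\tau\le t}s_\tau$. The two main theorems use only the following standard property of the shocks, which is verified in the appendix:

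$$\sup_{t\ge1}\,t^{1/3}\|\bar\varepsilon_t\|<\infty\quad\text{almost surely.} \tag{2.2}$$

Here $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ will be the maximum norm. A norm applied to a matrix means the induced operator norm. In particular, $\|X\|_\infty$ is the largest absolute row sum of $X$.

## 3. A Centralized Forecasting Process

In the first process an agency announces a forecast $p_t$, and the players respond optimally to it.

**Centralized Forecasting:** Let $A^{(1)},A^{(2)},\dots$ be independent draws from a distribution on $N\times N$ matrices that gives positive probability to every nonempty open set. Starting from any $p_1$, any matrix $A_1$, and any $k_1>0$, set

$$s_t=a+Bp_t+\varepsilon_t,\qquad p_{t+1}=\bar p_t+A_{t+1}(\bar s_t-\bar p_t). \tag{3.1}$$

The test *passes* at date $t$ if $\|\bar s_t-\bar p_t\|<k_tt^{-1/3}$, and *fails* otherwise.

- After a pass, $A_{t+1}=A_t$ and $k_{t+1}=k_t$.
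- After a failure, $A_{t+1}$ is the next unused draw and $k_{t+1}=t(\|\bar s_t-\bar p_t\|+1)$.

In terms of the average error $x_t=\bar p_t-\sigma^*$, equations (2.1) and (3.1) give

$$\bar s_t-\bar p_t=Mx_t+\bar\varepsilon_t,\qquad p_{t+1}-\sigma^*=x_t+A_{t+1}(Mx_t+\bar\varepsilon_t). \tag{3.2}$$

**Lemma 3.1:** Let $|I+A^\circ M|<1$ for some matrix $A^\circ$ and some norm $|\cdot|$ on $R^N$. Then there are a positive integer $n$ and an open ball $V$ centered at $nA^\circ$ such that

$$|(t+1)I+AM|\le t\qquad\text{for all }A\in V\text{ and }t\ge n. \tag{3.3}$$

**Theorem 3.2 (Jordan):** If $\det(B-I)\ne0$, then under Centralized Forecasting both $p_t$ and $\sigma_t$ converge almost surely to $\sigma^*$.

To see what (3.3) accomplishes, ignore the shocks. By (3.2), the cumulative error $tx_t$ is followed by $((t+1)I+AM)x_t$, so its norm does not increase. If a matrix in $V$ is drawn after a failure at a late date $T$, a tolerance $k$ of order $T^{1/3}(|x_T|+1)$ is therefore enough to pass all later tests. The process supplies one of order $T(|x_T|+1)$. The shocks change only the constants in this comparison.

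## 4. A Decentralized Strategy Adjustment Process

In the second process there is no forecaster. Each player corrects his own average past error, using his own coefficient.

**Decentralized Strategy Adjustment:** For each $i$, let $\mu^i$ be a distribution on $R$ that has no atom at zero and gives positive probability to every nonempty open interval. Let $A^{(1)},A^{(2)},\dots$ be independent diagonal matrices whose diagonal entries are drawn independently from $\mu^1,\dots,\mu^N$. Write $A_t=\operatorname{diag}(\alpha^1_t,\dots,\alpha^N_t)$ for the coefficients in use at date $t$. Starting from $\sigma_1$, $A_1$, and $k_1$, set

$$s^i_t=\sigma^i_t+\varepsilon^i_t,\qquad \sigma^i_{t+1}=\bar\sigma^i_t+\alpha^i_{t+1}(a^i+b^i\bar s_t-\bar\sigma^i_t). \tag{4.1}$$

Let $K_t$ be the cube $\{y:\|y-\bar s_t\|_\infty<k_tt^{-1/3}\}$, and let $C_1=K_1$. (Jordan leaves $C_1$ unspecified, and the proof works for any choice.) The test *passes* at date $t$ if $C_t\ne\emptyset$, and *fails* otherwise.

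- After a pass, $A_{t+1}=A_t$, $k_{t+1}=k_t$, and $C_{t+1}=C_t\cap K_{t+1}$.
- After a failure, $A_{t+1}$ is the next unused draw, $k_{t+1}=t(\|\bar s_t\|+1)$, and $C_{t+1}=K_{t+1}$.

With $x_t=\bar\sigma_t-\sigma^*$, the counterpart of (3.2) is

$$\bar s_t-\sigma^*=x_t+\bar\varepsilon_t,\qquad \sigma_{t+1}-\sigma^*=x_t+A_{t+1}(Mx_t+B\bar\varepsilon_t). \tag{4.2}$$

**Theorem 4.1 (Jordan):** If the leading principal minors of $B-I$ and the initial coefficients $\alpha^i_1$ are nonzero, then under Decentralized Strategy Adjustment, from any $\sigma_1$ and $k_1$, $\sigma_t$ converges almost surely to $\sigma^*$.

Jordan's statement refers to all principal minors, although his argument too needs only the leading ones. His definition allows arbitrary initial coefficients, but his proof takes the final coefficients to be nonzero. On paths with no failure, this is the assumption $\alpha^i_1\ne0$.

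The theorem is false without that assumption. Take $A_1=0$ and $\sigma_1\ne\sigma^*$, so that $\sigma_t=\sigma_1$ until the first failure. By (2.2), the event $\sup_t t^{1/3}\|\bar\varepsilon_t\|<k_1$ has positive probability when $k_1$ is large. On this event every cube contains $\sigma_1$, so the test never fails and $\sigma_t$ never moves. For arbitrary initial coefficients, the proof below still gives convergence on almost every path with at least one failure.

The forecaster can meet the hypothesis of Lemma 3.1 with $A^\circ=-M^{-1}$. The players need a diagonal substitute.

**Lemma 4.2:** If the leading principal minors of $M$ are nonzero, then $|I+A^\circ M|<1$ for some diagonal matrix $A^\circ$ and some norm $|\cdot|$ on $R^N$.

## 5. A Tighter Convergence Test

Among his open problems, Jordan observes that a sharper test would give the rate $t^{-\gamma}$ for any $\gamma<1/2$, and suggests that more should be possible. The telescoping sum loses only a constant factor, so it reaches the rate of the averaged shocks themselves.

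**Theorem 5.1:** In the test of either process, replace $t^{-1/3}$ by $r_t=(t^{-1}\log\log(t+2))^{1/2}$. Under the hypotheses of Theorem 3.2 or Theorem 4.1, respectively, $\|\sigma_t-\sigma^*\|=O(r_t)$ almost surely.

## 6. Open Problems

*Duration of the search:* The coefficients constructed in Lemma 4.2 can differ by many orders of magnitude, so the ball $V$ may have very small probability. The proof does not say how to choose the $\mu^i$ so that the search is short.

*Separate tests:* Jordan reports that, with larger tolerances, a stronger nondegeneracy assumption, and a considerably harder proof, each player can use a test of his own. The argument here relies on all players redrawing together. I do not know whether that variant has an equally short proof.

## Appendix

We first verify (2.2). Let $S_t$ be the partial sums of one coordinate of the shocks, and let $v$ be its variance. Kolmogorov's inequality (Billingsley (1995), Theorem 22.4) states that $\Pr(\max_{t\le m}|S_t|\ge\lambda)\le mv/\lambda^2$. For $m=8^j$ and $\lambda=4^j$ the bound is $v2^{-j}$, which is summable. By the Borel–Cantelli lemma, almost surely $|S_t|<4^j<4t^{2/3}$ whenever $j$ is large and $8^{j-1}<t\le8^j$. This gives (2.2).

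**Lemma 3.1:** Let $|I+A^\circ M|<1$. Then there are a positive integer $n$ and an open ball $V$ centered at $nA^\circ$ such that $|(t+1)I+AM|\le t$ for all $A\in V$ and $t\ge n$.

**Proof:** Choose $n$ with $|I+A^\circ M|<1-1/n$. The inequality $|nI+AM|<n-1$ holds at $A=nA^\circ$, and hence on an open ball $V$ around it. For $A\in V$ and $t\ge n$,

$$|(t+1)I+AM|\le(t+1-n)+(n-1)=t.\qquad∎$$

**Lemma 4.2:** If the leading principal minors of $M$ are nonzero, then $|I+A^\circ M|<1$ for some diagonal matrix $A^\circ$ and some norm $|\cdot|$ on $R^N$.

**Proof:** The pivots in Gaussian elimination are ratios of successive leading principal minors, so none vanishes. Hence $M=\Delta LU$, where $\Delta$ is nonsingular and diagonal, and $L$ and $U$ are lower and upper triangular with ones on the diagonal.

For $0<\delta<1$ put

$$E=\operatorname{diag}(\delta,\delta^2,\dots,\delta^N),\qquad Q=(E^{-1}UE)(ELE^{-1}).$$

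The two conjugations multiply each nonzero entry $U_{ij}$ or $L_{ij}$ by $\delta^{|i-j|}$, so $Q\to I$ as $\delta\to0$. Fix $\delta$ with $\|I-Q\|_\infty<1$, and define

$$A^\circ=-E^2\Delta^{-1},\qquad |x|=\|EUx\|_\infty.$$

Since $A^\circ M=-E^2LU$,

$$(EU)(I+A^\circ M)(EU)^{-1}=I-EUE^2LE^{-1}=(I-E^2)+E^2(I-Q).$$

The $i$th absolute row sum on the right is less than $(1-\delta^{2i})+\delta^{2i}=1$. The largest of these sums is $|I+A^\circ M|$. ∎

**Theorems 3.2 and 4.1:** Under Centralized Forecasting with $\det M\ne0$, both $p_t$ and $\sigma_t$ converge almost surely to $\sigma^*$. Under Decentralized Strategy Adjustment, with the leading principal minors of $M$ and the initial coefficients nonzero, $\sigma_t$ converges almost surely to $\sigma^*$.

**Proof:** Use the following common notation.

| | $z_t$ | $\eta_t$ | $w_t$ | $w^*$ | $G$ |
|---|---|---|---|---|---|
| Centralized | $p_t$ | $\bar\varepsilon_t$ | $\bar s_t-\bar p_t$ | $0$ | $M$ |
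| Decentralized | $\sigma_t$ | $B\bar\varepsilon_t$ | $\bar s_t$ | $\sigma^*$ | $I$ |

With $x_t=\bar z_t-\sigma^*$, equations (3.2) and (4.2) both read

$$w_t-w^*=Gx_t+\bar\varepsilon_t, \tag{A.1}$$

$$z_{t+1}-\sigma^*=x_t+A_{t+1}(Mx_t+\eta_t). \tag{A.2}$$

Adding $tx_t$ to (A.2) gives

$$(t+1)x_{t+1}=\big((t+1)I+A_{t+1}M\big)x_t+A_{t+1}\eta_t. \tag{A.3}$$

In the centralized case take $A^\circ=-M^{-1}$ and any norm. In the decentralized case take $A^\circ$ and the norm from Lemma 4.2. Let $n$ and $V$ be as in Lemma 3.1. In either case a draw lies in $V$ with positive probability, so almost surely infinitely many of the $A^{(j)}$ do.

Fix a realization on which this and (2.2) hold and, in the decentralized case, every draw is nonsingular. The constants $c_1,c_2,c_3$ below may depend on the realization, but not on any date. Since $V$ is bounded, there is $c_1$ such that $|A\eta_t|\le c_1t^{-1/3}$ for all $A\in V$ and all $t$.

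*The test fails only finitely often.* Suppose otherwise. Then every draw is used, so there are consecutive failure dates $T<T'$, with $T\ge n$ arbitrarily large, such that $A_{T+1}\in V$. For $T<t\le T'$ we have $A_t=A_{T+1}$ and $k_t=T(\|w_T\|+1)$. By (A.3) and (3.3),

$$(t+1)|x_{t+1}|\le t|x_t|+c_1t^{-1/3}\qquad(T\le t<T').$$

Sum these inequalities, use $\sum_{\tau\le t}\tau^{-1/3}\le2t^{2/3}$, and divide by $t^{2/3}\ge T^{2/3}$. The result is

$$t^{1/3}|x_t|\le T^{1/3}|x_T|+2c_1\qquad(T<t\le T'). \tag{A.4}$$

Since $G$ is invertible and all norms on $R^N$ are equivalent, (A.1) and (2.2) give

$$t^{1/3}\|w_t-w^*\|\le c_2(t^{1/3}|x_t|+1),\qquad |x_T|\le c_2(\|w_T\|+1).$$

Combining these with (A.4),

$$t^{1/3}\|w_t-w^*\|\le c_3T^{1/3}(\|w_T\|+1)=c_3T^{-2/3}k_t\qquad(T<t\le T'). \tag{A.5}$$

Choose $T$ with $T^{2/3}>c_3$. Then $\|w_t-w^*\|<k_tt^{-1/3}$ for $T<t\le T'$. In the centralized case, the inequality at $t=T'$ is the test itself. In the decentralized case, the inequalities put $\sigma^*$ in $K_{T+1}\cap\dots\cap K_{T'}=C_{T'}$. Either way the test passes at $T'$, a contradiction.

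*The process converges to $\sigma^*$.* From some date on, the test always passes, and $A_t=A$ and $k_t=k$ are constant.

In the centralized case the test gives $w_t\to0$. Then $x_t\to0$ by (A.1), $p_t\to\sigma^*$ by (A.2), and $\sigma_t=a+Bp_t\to\sigma^*$.

In the decentralized case, for all large $t<u$ the cubes $K_t$ and $K_u$ both contain the nonempty set $C_u$. Hence

$$\|\bar s_t-\bar s_u\|_\infty<k(t^{-1/3}+u^{-1/3}). \tag{A.6}$$

So $\bar s_t$ converges, and by (A.1) $x_t$ has a limit $x$. By (A.2), $\sigma_t-\sigma^*\to x+AMx$. The averages $x_t$ of this sequence must have the same limit, so $AMx=0$. The matrix $A$ is either $A_1$ or a draw, and is therefore nonsingular. Thus $x=0$ and $\sigma_t\to\sigma^*$. ∎

**Theorem 5.1:** With $r_t=(t^{-1}\log\log(t+2))^{1/2}$ in place of $t^{-1/3}$ in the test, and under the hypotheses of Theorem 3.2 or Theorem 4.1, respectively, $\|\sigma_t-\sigma^*\|=O(r_t)$ almost surely.

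**Proof:** By the law of the iterated logarithm (Hartman and Wintner (1941)), averages of i.i.d. variables with zero mean and finite variance are almost surely $O(r_t)$. Use this in place of (2.2), and repeat the preceding proof with $r_t$ in place of $t^{-1/3}$.

Since $t^{1/2}r_t$ is positive and increasing, $\sum_{\tau\le t}r_\tau\le2tr_t$, and $tr_t$ increases to infinity. Also $r_t\to0$. Therefore (A.4) and (A.5) become

$$\frac{|x_t|}{r_t}\le\frac{|x_T|}{r_T}+2c_1,\qquad \frac{\|w_t-w^*\|}{r_t}\le\frac{c_3}{Tr_T}\,k_t.$$

Choosing $T$ with $Tr_T>c_3$ gives the same contradiction, and convergence follows as before.

Moreover, $w_t-w^*=O(r_t)$. In the centralized case this is the test. In the decentralized case it follows on letting $u\to\infty$ in (A.6), whose right side is now $k(r_t+r_u)$. By (A.1) and (A.2), $z_{t+1}-\sigma^*=O(r_t)=O(r_{t+1})$. Finally, $\sigma_t-\sigma^*$ equals $B(z_t-\sigma^*)$ in the centralized case and $z_t-\sigma^*$ in the decentralized case. ∎
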